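\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\def\QED{{\hfill $\square$}\medskip}
\def\proof{{\noindent{\em Proof. }}}
\def\R{{\mathbb R}}
\def\veps{\varepsilon}
\def\calc{{\cal C}}
\def\calf{{\cal F}}
\def\calg{{\cal G}}
\def\caln{{\cal N}}
\def\lie{{\mathfrak g}}
\def\mm{{\mathfrak m}}
\newcommand{\SP}{\mathit{SP}}
\newcommand{\MF}{\mathit{MF}}

\title{Stationary Point Sets:\\
One Smooth Inequality is Universal\\
in Generic Semi-Infinite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study semi-infinite optimization problems with smooth data, any number of parameters and equality constraints, and a compact manifold with corners as index set. For generic data, the infinitely many inequalities can be replaced by a single smooth one without changing the topology. A homeomorphism of the whole space of states and parameters, arbitrarily close to the identity, matches the sets of feasible pairs, the closures of the stationary point sets, and the sets where the Mangasarian Fromovitz constraint qualification fails. No reduction ansatz is assumed.

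It follows that, wherever the equality gradients are independent, the closure of a generic stationary point set is a locally flat topological manifold with boundary. With $\ell$ equality constraints there are at most $12(\ell+1)$ local topological types in given dimensions. The manifold property can fail on an open set of data if the index set is merely compact.
\end{abstract}

\section{Introduction}

For a parameter $y\in\R^p$ we study the following problem in $x\in\R^n$:
\begin{equation}\label{eq:SIP}
\mbox{minimize } f(x,y)\quad\mbox{s.t.}\quad g(x,y,t)\le 0\ \ (t\in T),\quad h(x,y)=0 .
\end{equation}
The data are smooth, i.e.\ of class $C^\infty$, and $h$ has $\ell\ge0$ components. The index set $T\subset\R^d$ is a nonempty compact smooth submanifold with corners, whose components may have different dimensions. This includes boxes, spheres and their finite disjoint unions. For finite $T$ we get ordinary nonlinear optimization.

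Write $u=(x,y)$ and $N=n+p$, and let $M\subset\R^N$ be the set of feasible pairs. At $u\in M$ consider the equation
\begin{equation}\label{eq:FJ}
\mu_0\nabla_xf(u)+\sum_{i\ge1}\mu_i\nabla_xg(u,t_i)+\sum_{j=1}^\ell\lambda_j\nabla_xh_j(u)=0 .
\end{equation}
Here the $t_i$ are finitely many indices with $g(u,t_i)=0$, all $\mu_i$ are nonnegative, and not all multipliers vanish. The {\em stationary point set} $\SP$ consists of the $u\in M$ at which (\ref{eq:FJ}) can be solved with $\mu_0>0$. The set $\MF$ consists of those at which it can be solved with $\mu_0=0$. Thus $\MF$ is the set where the extended Mangasarian Fromovitz constraint qualification (MFCQ) fails.

For finite $T$ much is known about these sets. Jongen, Jonker and Twilt \cite{JJT} classified the generic singularities for $p=1$. Under MFCQ and regularity assumptions, $\SP$ was shown to be a topological manifold for $p=1$ in \cite{KH}, for $p=2$ in \cite{HSS}, and for all $p$ in \cite{G95}. Our starting point is G\"unzel's paper \cite{G12}. It proves that every generic local stratified structure of $\SP$ occurs in a convex quadratic problem of the same size. It also proves that, for $\ell=0$, the closure $\overline\SP$ is generically a manifold with boundary $\MF$.

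The arguments of \cite{G12} pull back a stratified set from a finite dimensional jet space, which has one block of coordinates for each constraint. For infinite $T$ this space is not available. The usual substitute is the reduction ansatz, which replaces $g$ by finitely many constraints near nondegenerate maximizers of $g(u,\cdot)$. In parametric families this ansatz fails in a stable way. Jongen and Stein \cite{JS97} classified the resulting singularities for $p=1$. We know of no result on the generic topology of $\SP$ for $p\ge2$ and $\dim T>0$.

Our main theorem shows that neither degenerate maximizers nor the combinatorics of the active gradients contribute anything to this topology.

\begin{theorem}[Universality of one smooth inequality]\label{th:main}
For any $n,p,\ell$ and any compact manifold with corners $T$ there is a class $\calc$ of data $(f,g,h)$ with the following properties.
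\begin{itemize}
\item[(i)] $\calc$ contains a countable intersection of open and dense sets for the Whitney $C^\infty$ topology. Moreover, there is a number $D$, depending only on $N$ and $\dim T$, such that for arbitrary smooth data
\begin{equation}\label{eq:pert}
(f+b_0^\top x,\ \ g+c(t)+b_1^\top x+c_1,\ \ h+B_2x+c_2)\in\calc
\end{equation}
for almost all polynomials $c$ of degree at most $D$ and coefficients $b_0,b_1,c_1,B_2,c_2$.
\item[(ii)] Let $(f,g,h)\in\calc$. Then $\overline\SP=\SP\cup\MF$. For every continuous $\veps:\R^N\to(0,\infty)$ there are a smooth function $g':\R^N\to\R$ and a homeomorphism $H$ of $\R^N$ such that
\[
|g'(u)-\max_{t\in T}g(u,t)|<\veps(u),\qquad |H(u)-u|<\veps(u)\qquad(u\in\R^N),
\]
\[
H(M)=M',\qquad H(\overline\SP)=\overline{\SP'},\qquad H(\MF)=\MF' .
\]
Here $M',\SP',\MF'$ belong to the problem of minimizing $f$ subject to $h=0$ and the single inequality $g'\le0$.
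\end{itemize}
\end{theorem}

The equivalence is global and ambient, it allows degenerate equality constraints, and it reduces the number of inequalities to one. In these respects it goes beyond \cite{G12} for finite $T$ as well. On the other hand, $H$ is only a homeomorphism, and it does not record which points of $\MF$ are stationary. Like the isomorphisms of \cite{G12}, it need not preserve $y$.

The closest predecessor of (ii) is the smoothing theorem of Jongen and Stein \cite{JS08} for a single problem ($p=0$), which works with MFCQ and nondegenerate stationary points. In a family, nondegeneracy cannot in general be achieved for all parameters at once, cf.\ \cite{JJT,JHHZ}.

We call a subset of $\R^N$ a {\em locally flat} $p$-manifold with boundary if, in suitable local topological coordinates of $\R^N$, it is a $p$-dimensional linear subspace or a closed half of one.

\begin{theorem}[Local structure]\label{th:local}
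Let $(f,g,h)\in\calc$.
\begin{itemize}
\item[(i)] In the open set where $\nabla_xh_1,\dots,\nabla_xh_\ell$ are linearly independent, $\overline\SP$ is a locally flat $p$-manifold with boundary, and its boundary is $\MF$.
\item[(ii)] For given $n,p,\ell$, the germ of $(\R^N;M,\overline\SP,\MF)$ at any point of $M$ is homeomorphic to one of at most $12(\ell+1)$ semi-algebraic models. The models depend neither on the data nor on $T$.
\end{itemize}
\end{theorem}

The independence in (i) is needed already for finite $T$, see the last section of \cite{G12}. Example \ref{ex:holes} shows that some assumption on $T$ is needed too.

The proof works on the graph of the subdifferential of $\max_tg$. This graph is a Lipschitz manifold, and on it the problem has the jet of a problem with one inequality (Section \ref{sec:pre}). Its projection to $\R^N$ has convex fibers. In Section \ref{sec:main} we shrink these fibers without disturbing the optimality conditions. We use Bing's shrinking method \cite{Bing} in the Baire category form of Edwards \cite{Edw}. Convexity of the fibers alone would not suffice, since collapsing straight segments in $\R^3$ can change its topology \cite{Arm}. The additional structure comes from versal unfoldings (Section \ref{sec:gen}), a classical tool for maximum functions, cf.\ \cite{Mat}. Section \ref{sec:local} derives Theorem \ref{th:local}.

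\section{Preliminaries (from convex and Lipschitz analysis)}\label{sec:pre}

We use \cite{RW} for convex analysis, \cite{BCR} for semi-algebraic sets, and \cite{GWPL} for Whitney stratifications.

The jet space of a problem with one inequality is
\[
E:=\R^n\times\R^n\times\R^{n\times\ell}\times\R\times\R^\ell,\qquad v=(a_0,a_1,B,\alpha,\beta).
\]
The entries stand for $\nabla_xf,\nabla_xg,\nabla_xh,g,h$. As in \cite{G12} we define characteristic sets. Put $\chi M:=\{\alpha\le0,\ \beta=0\}$. Let $\chi\SP$, respectively $\chi\MF$, consist of the $v\in\chi M$ for which
\[
\mu_0a_0+\mu_1a_1+B\lambda=0,\qquad \mu_0,\mu_1\ge0,\qquad \mu_1\alpha=0
\]
has a nonzero solution with $\mu_0>0$, respectively $\mu_0=0$. Normalizing the multipliers shows that $\chi\MF$ and $\chi\SP\cup\chi\MF$ are closed. If $v\in\chi\MF$, then replacing $(a_1,B)$ by $(a_1-s\mu_1a_0,B-sa_0\lambda^\top)$ with $s>0$ gives a point of $\chi\SP$. Hence $\overline{\chi\SP}=\chi\SP\cup\chi\MF$.

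All these sets are invariant under the Lie group $\calg$ of linear maps
\[
v\mapsto\big(A(r_0a_0+B\lambda_0),\ A(r_1a_1+B\lambda_1),\ ABA',\ r_2\alpha,\ A''\beta\big),
\]
where $A\in GL_n$, $A',A''\in GL_\ell$, $r_i>0$ and $\lambda_i\in\R^\ell$. Let $\lie\subset{\rm End}(E)$ be its Lie algebra, so that $\lie v$ is the tangent space of the orbit $\calg v$. There are finitely many orbits. Indeed, an orbit is determined by the rank of $B$, the sign of $\alpha$, whether $\beta=0$, and the position of $a_0,a_1$ modulo ${\rm im}\,B$. There are six such positions: both vectors vanish, only the first does, only the second does, they are positively parallel, negatively parallel, or independent.

Now put $\varphi(u):=\max_tg(u,t)$. Its subdifferential is
\[
\partial\varphi(u)={\rm conv}\{\nabla_ug(u,t)~|~g(u,t)=\varphi(u)\}.
\]
Choose a smooth $\kappa:\R^N\to\R$ with $D^2\kappa(u)+D_u^2g(u,t)\succeq I$ for all $u,t$. A rapidly increasing convex function of $|u|^2$ will do. Then $\varphi+\kappa$ is finite and strongly convex. Its conjugate $\omega:=(\varphi+\kappa)^*$ is convex and grows superlinearly, and
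\[
P:=\nabla\omega:\R^N\to\R^N
\]
is $1$-Lipschitz, proper and onto. Its fibers $P^{-1}(u)=\nabla\kappa(u)+\partial\varphi(u)$ are compact and convex. This is a form of Minty's parametrization \cite{Minty} of the graph of $\partial\varphi$.

Let $\xi_x$ denote the $x$-part of $\xi\in\R^N$. Define the smooth map
\[
J(z,s,u):=\big(\nabla_xf(u),\ (z-\nabla\kappa(u))_x,\ \nabla_xh(u),\ z^\top u-s-\kappa(u),\ h(u)\big)
\]
and the locally Lipschitz {\em lifted jet} $\Phi(z):=J(z,\omega(z),\nabla\omega(z))$. If $z=\nabla\kappa(u)+\xi$ with $\xi\in\partial\varphi(u)$, then
\[
\Phi(z)=(\nabla_xf(u),\ \xi_x,\ \nabla_xh(u),\ \varphi(u),\ h(u)).
\]
So $\Phi$ is affine on each fiber of $P$, and
\begin{equation}\label{eq:lift}
M=P(\Phi^{-1}\chi M),\qquad \SP=P(\Phi^{-1}\chi\SP),\qquad \MF=P(\Phi^{-1}\chi\MF).
\end{equation}

We need a notion of transversality to the orbits for Lipschitz maps. A {\em frame} is a pair of smooth maps $R:\R^N\to{\rm Hom}(E,\R^N)$ and $L:\R^N\to{\rm Hom}(E,\lie)$. The {\em defect} of $\Psi:\R^N\to E$ at a point $z$ of differentiability is the norm of the linear map
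\[
e\ \mapsto\ D\Psi(z)R(z)e+(L(z)e)\Psi(z)-e .
\]
A smooth map with defect less than $1$ is transversal to all orbits. The next lemma replaces Thom's isotopy lemma. Its proof adapts Whitehead's transverse fields \cite{Whi}.

\begin{lemma}\label{lem:iso}
Fix a frame and a continuous function $b>0$ on $\R^N$. Let $\caln$ be the set of locally Lipschitz maps $\Psi:\R^N\to E$ which almost everywhere satisfy $|\Psi|+\|D\Psi\|\le b$ and have defect at most $1/2$. There are continuous functions $\rho,C>0$ such that the following holds for all $\Psi,\Psi'\in\caln$.
\begin{itemize}
\item[(i)] If $|v-\Psi(z)|\le\rho(z)$, there is $z'$ with $\Psi(z')\in\calg v$ and $|z'-z|\le C(z)|v-\Psi(z)|$.
\item[(ii)] If $|\Psi-\Psi'|\le\rho$, there is a homeomorphism $\Theta$ of $\R^N$ with
\[
\Psi'(\Theta(z))\in\calg\Psi(z),\qquad |\Theta(z)-z|\le C(z)|\Psi(z)-\Psi'(z)| .
\]
\end{itemize}
\end{lemma}

\proof
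For small $e\in E$ let $(z,v)\mapsto(z_e,v_e)$ be the time one map of the vector field $(R(z)e,-(L(z)e)v)$ on $\R^N\times E$. We have $v_e\in\calg v$, and the map belonging to $-e$ is the inverse. Put $r(e):=\Psi(z_e)-v_e$.

If $\Psi$ is smooth, then $Dr(e)$ differs from $D\Psi(z_e)R(z_e)+(L(z_e)\,\cdot)\Psi(z_e)$ by $O(|e|+|v-\Psi(z)|)$. The constant depends only on the frame and on $b$ near $z$. Hence there is a continuous $\delta>0$, independent of $\Psi$, with this property: if $|v-\Psi(z)|\le\delta(z)$, then on the ball $|e|\le\delta(z)$ we have $|z_e-z|\le1$, and $e\mapsto e-r(e)$ is $3/4$-Lipschitz. Mollifying $\Psi$ and passing to the limit gives the same for every $\Psi\in\caln$.

Choose $\rho$ with $4\rho(z)<\delta(z')$ whenever $|z-z'|\le1$. If $|v-\Psi(z)|\le\rho(z)$, the contraction principle gives a unique zero $e$ of $r$ in the ball. It depends continuously on $(z,v)$ and satisfies $|e|\le4|v-\Psi(z)|$. This proves (i) with $z'=z_e$.

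For (ii), apply this to $\Psi'$ and $v=\Psi(z)$, and put $\Theta(z):=z_e$. Exchanging $\Psi$ and $\Psi'$ gives a continuous map $\Theta'$. The zero that defines $\Theta'$ at $\Theta(z)$ is $-e$, by uniqueness and the choice of $\rho$. So $\Theta'\circ\Theta={\rm id}$, and by symmetry $\Theta\circ\Theta'={\rm id}$.
\QED

We now define the class $\calc$. For a convex semi-algebraic function $\theta:\R^m\to\R$ consider the closed semi-algebraic set
\[
\Lambda:=\{(w,\theta(w),\nu)~|~\nu\in\partial\theta(w)\}\subset\R^{2m+1}.
\]
Call a finite Whitney stratification of $\Lambda$ {\em adapted} if each stratum projects into a smooth submanifold of the $w$-space on which $\theta$ is smooth. Adapted stratifications always exist.

\begin{definition}\label{def:gp}
The data are in {\em general position} at $\bar u$ if the following holds on an open neighborhood $U$ of $\bar u$.
\begin{itemize}
\item[(a)] $\varphi=\theta\circ G$, with $G:U\to\R^m$ smooth and $\theta$ convex and semi-algebraic.
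\item[(b)] For some adapted stratification of $\Lambda$, the map $(\Xi_1,\Xi_2)$ on $U\times\R\times\R^m$ given by
\begin{eqnarray*}
\Xi_1(u,\alpha,\nu)&:=&(G(u),\alpha,\nu),\\
\Xi_2(u,\alpha,\nu)&:=&(\nabla_xf(u),\ D_xG(u)^\top\nu,\ \nabla_xh(u),\ \alpha,\ h(u))
\end{eqnarray*}
is transversal to every product of a stratum and an orbit.
\end{itemize}
The class $\calc$ consists of the data that are in general position at every point.
\end{definition}

\begin{lemma}\label{lem:frame}
For data in $\calc$ there is a frame for which $\Phi$ has defect at most $1/4$ almost everywhere.
\end{lemma}

\proof
The defect is convex in $(R(z),L(z))$. By a partition of unity it suffices to find a frame near a given $\bar z$. Take $U\ni P(\bar z)$ as in Definition \ref{def:gp}. By (b), the set $\Gamma:=\Xi_1^{-1}(\Lambda)$ is Whitney stratified, and the restriction of $\Xi_2$ to each stratum is transversal to the orbits. Put
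\[
\zeta(u,\alpha,\nu):=\nabla\kappa(u)+DG(u)^\top\nu .
\]
The chain rule $\partial\varphi=DG^\top\partial\theta(G)$ gives $\zeta(\Gamma)=P^{-1}(U)$, and $\Phi\circ\zeta=\Xi_2$ on $\Gamma$.

We claim that $\zeta|_\Gamma$ is injective. Its value determines $u$, $\alpha$ and $DG(u)^\top\nu$. Let $S\ni w=G(u)$ be the submanifold into which the stratum of $(w,\alpha,\nu)$ projects. All elements of $\partial\theta(w)$ agree on $T_wS$ with the differential of $\theta|_S$. By (b) we have ${\rm im}\,DG(u)+T_wS=\R^m$, so $\nu$ is determined. Since $\partial\theta$ is locally bounded and $\Lambda$ is closed, the inverse of $\zeta|_\Gamma$ is continuous.

Let $\bar z=\zeta(\bar\gamma)$ with $\bar\gamma$ in the stratum $\bar Y$ of $\Gamma$. Choose linear maps $\tilde R:E\to T_{\bar\gamma}\bar Y$ and $L:E\to\lie$ with
\[
D\Xi_2(\bar\gamma)\tilde Re+(Le)\Phi(\bar z)=e\qquad(e\in E),
\]
and put $R:=D\zeta(\bar\gamma)\tilde R$. Suppose $\Phi$ is differentiable at $z=\zeta(\gamma)$, where $\gamma$ lies in the stratum $Y$. Then $D\Phi(z)D\zeta(\gamma)=D\Xi_2(\gamma)$ on $T_\gamma Y$. As $z\to\bar z$, the distance from $\tilde Re$ to $T_\gamma Y$ tends to zero by Whitney's condition (a). Since $D\Phi$ is locally bounded, $D\Phi(z)R\to D\Xi_2(\bar\gamma)\tilde R$. So the defect for the constant frame $(R,L)$ tends to zero.
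\QED

\section{Proof of the Universality Theorem}\label{sec:main}

This section proves part (ii) of Theorem \ref{th:main}. Part (i) is proved in Section \ref{sec:gen}. We fix data in $\calc$ and a frame as in Lemma \ref{lem:frame}.

The plan is to replace $P$ in (\ref{eq:lift}) by a homeomorphism, and then to replace $\Phi$ by the lifted jet of a smooth constraint. For the first step we show that each fiber of $P$ has a center towards which it can be contracted along the orbits.

\begin{lemma}\label{lem:center}
There is a locally finite cover of $\R^N$ by bounded open sets $O_1,O_2,\dots$ with the following property. For each of the sets $C_k:=O_k\setminus\bigcup_{i<k}O_i$ there are locally Lipschitz maps $z^*:C_k\to\R^N$ and $\eta:P^{-1}(C_k)\to\lie$ such that
\begin{equation}\label{eq:eta}
P(z^*(u))=u,\qquad \eta(z)\Phi(z)=\Phi(z^*(Pz))-\Phi(z).
\end{equation}
\end{lemma}

\proof
For given $u$ put $a_0=\nabla_xf(u)$, $B=\nabla_xh(u)$, $V={\rm im}\,B$ and $V^+=V+\R a_0$. We choose $\xi^*\in\partial\varphi(u)$ by the first of the following rules that applies.
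\begin{enumerate}
\item If possible, take $\xi^*$ with $\xi^*_x=B\lambda$ for some $\lambda$.
\item If possible, take $\xi^*$ with $\xi^*_x=ca_0+B\lambda$ for some $c,\lambda$.
\item Take any $\xi^*$.
\end{enumerate}
Put $z^*(u):=\nabla\kappa(u)+\xi^*$.

Cover $\R^N$ by a locally finite sequence of open balls on which $\varphi=\theta\circ G$. On one ball, the number of the rule, the dimensions of $V$ and $V^+$, and the choices $\xi^*,c,\lambda$ can be taken to be semi-algebraic functions of $(G,DG,a_0,B)$. Stratify the space of these quadruples so that all the functions are smooth on the strata. The union of the strata of dimension at least $i$ is open. For decreasing $i$, the preimages of these unions form a finite increasing chain of open sets which ends with the ball. On the difference of two consecutive sets, the rule and the dimensions are locally constant, and $\xi^*,c,\lambda$ are locally Lipschitz in $u$. Listing the chains one after another gives $O_1,O_2,\dots$

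Let $a_1$ be the second entry of $\Phi(z)$. The right hand side of the second equation in (\ref{eq:eta}) is $(0,\xi_x^*-a_1,0,0,0)$. The algebra $\lie$ contains left multiplication of $(a_0,a_1,B)$ by any matrix, and it contains the maps $v\mapsto(0,ra_1+B\tilde\lambda,0,0,0)$. So it suffices to write
\begin{equation}\label{eq:form}
\xi_x^*-a_1=ra_1+B\tilde\lambda+Aa_1,\qquad A|_{V^+}=0,
\end{equation}
with $r,\tilde\lambda,A$ locally Lipschitz on $P^{-1}(C_k)$. Let $Q$ be the orthogonal projection onto $(V^+)^\perp$, and put $w:=Qa_1$. Both $Q$ and the pseudo-inverse of $B$ are locally Lipschitz on $C_k$, because the ranks are locally constant.

Under rule 1 take $r=-1$, $\tilde\lambda=\lambda$ and $A=0$. Under rule 3 we have $w\ne0$ on the whole fiber, and we take $r=0$, $\tilde\lambda=0$ and $A=(\xi_x^*-a_1)w^\top/|w|^2$.

Under rule 2 we have $a_0\notin V$, and $a_1\notin V$ on the whole fiber. Thus $a_1=sa_0+B\lambda'+w$ with locally Lipschitz $s,\lambda'$ and with $(s,w)\ne0$. The identity
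\[
(s^2+|w|^2)\,a_0=sa_1-sB\lambda'+(a_0w^\top-sQ)\,a_1
\]
expresses $a_0$ in the form of the right hand side of (\ref{eq:form}). Hence $ca_0+B\lambda-a_1$ has this form too.
\QED

Call a homeomorphism $\sigma$ of $\R^N$ {\em admissible} if $\Phi(\sigma(z))\in\calg\Phi(z)$ for all $z$. The admissible homeomorphisms form a group.

\begin{lemma}\label{lem:shrink}
Let $K\subset C_k$ be compact, and let $U$ be a bounded open neighborhood of $X:=P^{-1}(K)$. Let $q:\R^N\to\R^N$ be continuous with $q=P$ on $X$, and let $\veps>0$. Then there is an admissible $\sigma$ with support in $U$ such that
\[
|q\circ\sigma-q|<\veps,\qquad {\rm diam}\,\sigma(P^{-1}(u))<\veps\quad(u\in K).
\]
\end{lemma}

\proof
For $s\ge0$ define $\tau_s:X\to X$ by $\tau_s(z):=z^*+e^{-s}(z-z^*)$, where $z^*=z^*(Pz)$.

\smallskip\noindent
{\em Step 1.} There is a constant $c$ with the following property. Let $X'\subset X$ be compact and mapped into itself by all $\tau_s$. Let $U'\subset U$ be an open neighborhood of $X'$, and let $s>0$. Then some admissible homeomorphism with support in $U'$ equals $\tau_s$ on $X'$ and moves no point by more than $cs$.

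To see this, extend the vector field $z^*(Pz)-z$ and the map $\eta$ from $X$ to bounded Lipschitz maps $W$ and $\eta$ on $\R^N$. Take a smooth function $\vartheta$ with values in $[0,1]$, with support in $U'$, and equal to $1$ on $X'$. Let $\tilde\tau_s$ be the flow of $\vartheta W$. It equals $\tau_s$ on $X'$. Define $A_s(z)\in\calg$ and $\Psi_s$ by
\[
\partial_sA_s(z)=(\vartheta\eta)(\tilde\tau_sz)\,A_s(z),\quad A_0=I,\qquad
\Psi_s(z):=A_s(z)^{-1}\Phi(\tilde\tau_sz).
\]
Since $\Phi$ is affine on the fibers, (\ref{eq:eta}) gives $\partial_s\Phi(\tau_sz)=\eta(\tau_sz)\Phi(\tau_sz)$ on $X'$. Hence $\Psi_s=\Phi$ on $X'$. The same holds off the support of $\vartheta$.

We use Lemma \ref{lem:iso} with a fixed continuous $b\ge|\Phi|+\|D\Phi\|+1$. As $s\to0$, the maps $\tilde\tau_s-{\rm id}$ and $A_s-I$ tend to zero together with their Lipschitz constants. The chain rule holds almost everywhere, because $\tilde\tau_s$ is bi-Lipschitz. So $\Psi_s\in\caln$ and $|\Psi_s-\Phi|\le\rho$ for $s$ below a threshold that depends on $\vartheta$. Let $\Theta_s$ belong to the pair $(\Phi,\Psi_s)$. Then $\tilde\tau_s\circ\Theta_s$ is admissible, has support in $U'$, and equals $\tau_s$ on $X'$.

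For $s\le1$, both $|\tilde\tau_s-{\rm id}|$ and $|\Psi_s-\Phi|$ are $O(s)$ with constants {\em independent} of $\vartheta$. So $\tilde\tau_s\circ\Theta_s$ moves points by at most $cs$, with $c$ independent of $X'$ and $U'$. For arbitrary $s$ take the $j$-th iterate of the map belonging to $s/j$, with $j$ large.

\smallskip\noindent
{\em Step 2.} Choose $s>0$ such that $|q(z)-q(z')|<\veps/2$ for all $z,z'\in U$ with $|z-z'|\le cs$. We construct admissible maps $\sigma_i$ with support in $U$, with $\sigma_i=\tau_{is}$ on $X$, and with $|q\circ\sigma_i-q|<\veps$. Start with $\sigma_0={\rm id}$. Given $\sigma_i$, the open set
\[
U':=\{z\in U~|~|q(z)-q(\sigma_i^{-1}z)|<\veps/2\}
\]
contains $X':=\tau_{is}(X)$. Take $\sigma'$ from Step 1 and put $\sigma_{i+1}:=\sigma'\circ\sigma_i$. If $\sigma_i(z)\notin U'$, then $\sigma_{i+1}(z)=\sigma_i(z)$. Otherwise $|q(\sigma_{i+1}z)-q(z)|<\veps/2+\veps/2$. This completes the induction. Finally take $\sigma=\sigma_i$ with $e^{-is}\,{\rm diam}\,X<\veps$.
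\QED

\begin{lemma}\label{lem:near}
For every continuous $\delta:\R^N\to(0,1]$ there is a homeomorphism $q$ of $\R^N$ with $|q-P|\le\delta$ such that
\begin{equation}\label{eq:images}
q(\Phi^{-1}Z)=P(\Phi^{-1}Z)\quad\mbox{for every closed $\calg$-invariant }Z\subset E .
\end{equation}
\end{lemma}

\proof
Put $D_k:=O_1\cup\dots\cup O_k$. We construct continuous maps $q_0=P,q_1,q_2,\dots$ which satisfy (\ref{eq:images}) and $|q_k-q_{k-1}|\le2^{-k}\delta$. The map $q_k$ will send $P^{-1}(D_k)$ bijectively onto $D_k$ and equal $P$ elsewhere. All these maps are proper.

Let $q=q_{k-1}$ be given, and put $O=O_k$ and $Y=q^{-1}(O)$. The set $C_k$ is closed in $O$. Over $C_k$ the fibers of $q$ are those of $P$, and over $O\setminus C_k$ they are points. Let $r(u):={\rm dist}(u,\R^N\setminus O)$. Give $O$ the metric $d_O$ induced by the closed embedding $u\mapsto(u,1)/r(u)$ into $\R^{N+1}$. Its closed balls are compact, and
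\begin{equation}\label{eq:metric}
|u-u'|\le r(u)\,(1+|u'|)\,d_O(u,u').
\end{equation}

Consider the maps $q\circ\sigma:Y\to O$, where $\sigma$ is admissible with compact support in $Y$. Let $\calf$ be their closure under uniform $d_O$-convergence. This is a complete metric space. Each $q'\in\calf$ has bounded distance from $q$, so it is proper. For closed invariant $Z$, the set $q'(Y\cap\Phi^{-1}Z)$ is therefore closed in $O$. It is also a dense subset of the relatively closed set $O\cap q(\Phi^{-1}Z)$, so the two sets are equal. In particular $q'$ is onto.

For compact $K\subset O$ and $\veps>0$ let $\calf(K,\veps)$ consist of those $q'\in\calf$ whose fibers over $K$ all have diameter less than $\veps$. By properness this set is open. It is also dense. Indeed, let $q\circ\sigma_0$ be given. Apply Lemma \ref{lem:shrink} to $K\cap C_k$, a fixed neighborhood with compact closure in $Y$, and a small tolerance. Then $q\circ\sigma^{-1}\circ\sigma_0$ is close to $q\circ\sigma_0$. Its fibers $\sigma_0^{-1}\sigma(q^{-1}(u))$ over $K$ are small, since $\sigma_0^{-1}$ is uniformly continuous.

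By Baire's theorem there are injective $q'\in\calf$ arbitrarily close to $q$. Let $q_k$ be such a $q'$ on $Y$, and $q$ elsewhere. By (\ref{eq:metric}) it is continuous, and it has the required properties.

The cover is locally finite, so the sequence $q_k$ is eventually constant on each bounded set. Its limit is a proper continuous bijection, hence a homeomorphism, and it satisfies (\ref{eq:images}).
\QED

We turn to the smoothing, which is carried out on the conjugate $\omega$. The use of regularized maxima for fine convex approximation follows \cite{Aza}.

\begin{lemma}\label{lem:smooth}
For every continuous $\delta:\R^N\to(0,1]$ there is a smooth $\omega'$ with
\[
|\omega'-\omega|+|\nabla\omega'-\nabla\omega|\le\delta,\qquad 0\prec D^2\omega'\preceq2I,
\]
such that $\Phi'(z):=J(z,\omega'(z),\nabla\omega'(z))$ has defect at most $1/2$.
\end{lemma}

\proof
Let $\widetilde\max(a,b)$ be smooth, convex, nondecreasing in both arguments, and equal to $\max(a,b)$ for $|a-b|\ge1$. Put
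\[
\omega_i(z):=\widetilde\max\Big(\omega(z),\ c_i+\sqrt{1+|z|^2}\Big),
\]
where $c_i$ is so large that $\omega_i$ equals the second argument for $|z|\le i$. The function $\omega_i$ is convex. Since $\omega$ is superlinear, $\omega_i-\omega$ has compact support, and its gradient is Lipschitz.

Let $\tilde\omega:=\omega+\sum_i\veps_i(\omega_i-\omega)$, with $\veps_i>0$ and $\sum\veps_i<1$. This is a convex combination of $\omega$ and the $\omega_i$. So its Hessian has a positive definite lower bound on each ball. For small $\veps_i$, the difference $\tilde\omega-\omega$ and its derivatives of order at most two are almost everywhere smaller than any prescribed positive continuous function. In particular we can make the defect of $J(z,\tilde\omega,\nabla\tilde\omega)$ at most $1/3$.

Now take a locally finite smooth partition of unity $(\vartheta_j)$ with compact supports. Put $\omega':=\sum_j\vartheta_j\tilde\omega_j$, where $\tilde\omega_j$ is a mollification of $\tilde\omega$ of small radius. Mollifications converge locally in $C^1$. Hence $\omega'$ is as $C^1$-close to $\tilde\omega$ as we wish, and $D^2\omega'$ is as close to $\sum_j\vartheta_jD^2\tilde\omega_j$ as we wish. The latter matrix is an average of Hessians of $\tilde\omega$ at nearby points. The defect depends continuously on $z$ and on the $2$-jet of $\omega'$, and it is convex in the Hessian. All assertions follow.
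\QED

\noindent
{\em Proof of Theorem \ref{th:main}(ii).}
By Lemma \ref{lem:iso}(i), $\Phi^{-1}(\chi\SP)$ is dense in $\Phi^{-1}(\overline{\chi\SP})$. Since $P$ is proper, (\ref{eq:lift}) gives
\[
\overline\SP=P(\Phi^{-1}\overline{\chi\SP})=\SP\cup\MF .
\]

Take $\omega'$ from Lemma \ref{lem:smooth}. It is superlinear with positive definite Hessian. So $P':=\nabla\omega'$ is a diffeomorphism of $\R^N$, and $g':=(\omega')^*-\kappa$ is smooth. The Legendre identities give
\[
\Phi'=j'\circ P',\qquad j':=(\nabla_xf,\nabla_xg',\nabla_xh,g',h).
\]
One function $b$ serves in Lemma \ref{lem:iso} for $\Phi$ and all these $\Phi'$, regardless of $\delta$. For small $\delta$ we thus obtain $\Theta$ with $\Phi'(\Theta(z))\in\calg\Phi(z)$. With $q$ from Lemma \ref{lem:near} put
\[
H:=P'\circ\Theta\circ q^{-1}.
\]
For every closed invariant $Z$ we get
\begin{equation}\label{eq:H}
H\big(P(\Phi^{-1}Z)\big)=P'(\Phi'^{-1}Z)=j'^{-1}(Z).
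\end{equation}
Take $Z=\chi M$, $\overline{\chi\SP}$ and $\chi\MF$. The right hand sides are $M'$, $\overline{\SP'}$ and $\MF'$; for the closure apply Lemma \ref{lem:iso}(i) to $\Phi'$.

Finally, $q(z)$ and $P'(\Theta z)$ can be brought closer to $P(z)$ than any positive continuous function of $z$. The same holds for $P'(z)$ and $P(z)$, and for the entries $g'(P'z)$ and $\varphi(Pz)$ of $\Phi'(z)$ and $\Phi(z)$. This gives the two estimates.
\QED

\section{General Position}\label{sec:gen}

We now prove Theorem \ref{th:main}(i). The point is to put $g$ into polynomial form near its maximizers. The method is the standard one of unfolding theory, see \cite{Mar} and, for corners, \cite{Sie}. We give the arguments because we need a relative version.

In a chart of $T$ with values in $[0,\infty)^r\times\R^{d'-r}$ put $\delta_i:=t_i\partial_{t_i}$ for $i\le r$ and $\delta_i:=\partial_{t_i}$ for $i>r$. These fields generate the vector fields tangent to all faces. Functions are extended smoothly beyond the faces. In the ring of smooth germs at $t$, with maximal ideal $\mm$, let $I_t(\gamma)$ be the ideal generated by the $\delta_i\gamma$. Let ${\cal A}_t(\gamma)$ be the quotient ring.

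We use two classical results, see \cite{BL,Tou}.
\begin{itemize}
\item {\em Tougeron's theorem.} The $(k+1)$-jets at $0\in\R^{d'}$ of those functions whose Jacobian ideal does not contain $\mm^k$ form a semi-algebraic set. Its codimension tends to infinity with $k$.
\item {\em Malgrange's preparation theorem,} in the following form. Let $F(v,t)$ be a smooth family, and suppose $F_1(t),\dots,F_m(t)$ span $\bigoplus_i{\cal A}_{t^i}(F(\bar v,\cdot))$ for finitely many points $t^i$. Then near the points $(\bar v,t^i)$ every smooth function of $(v,t)$ can be written as
\begin{equation}\label{eq:prep}
\sum_ib_i(v,t)\,\delta_iF(v,t)+\sum_jc_j(v)F_j(t)
\end{equation}
with smooth coefficients.
\end{itemize}

Fix $k_0$ such that the codimension in Tougeron's theorem exceeds $N+d'$ for all $d'\le\dim T$. Put $k:=2^{\dim T}k_0$ and $D:=(N+2)(k+2)$. Polynomials of degree at most $D$ interpolate arbitrary $(k+1)$-jets at $N+2$ distinct points. We say that $\gamma\in C^\infty(T)$ has {\em finite type} if it has at most $N+1$ global maximizers and $\mm^k\subset I_t(\gamma)$ holds at each of them.

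\begin{lemma}\label{lem:finite}
For almost every polynomial $c$ of degree at most $D$, the function $g(u,\cdot)+c$ has finite type for all $u$.
\end{lemma}

\proof
Consider $N+2$ distinct points of $T$, each critical on its own open face, and with equal values. In the unknowns $u$ and these points, this is a system with one more equation than unknowns. It is submersive in $c$. By Sard's theorem it has no solution for almost every $c$.

In the same way, for almost every $c$ and all $u$, the restrictions of $\gamma=g(u,\cdot)+c$ to the closed faces avoid Tougeron's set for $k_0$. In a chart centered at $t$ this means that, for each $S\subset\{1,\dots,r\}$, the ideal $I_S$ generated by the $t_i$, $i\in S$, and the $\partial_{t_i}\gamma$, $i\notin S$, contains $\mm^{k_0}$. For any ideal $I'$ we have $(ab)+I'\supset((a)+I')((b)+I')$. Applying this $r$ times gives $I_t(\gamma)\supset\prod_SI_S\supset\mm^k$.
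\QED

\begin{lemma}\label{lem:extend}
Let $F(w,t)=F_0(t)+\sum_{j=1}^mw_jF_j(t)$, and suppose $F_1,\dots,F_m$ span $\bigoplus_i{\cal A}_{t^i}(F(\bar w,\cdot))$. Let $\gamma(v,s,t)$ be smooth, with $s\in\R$. Assume $\gamma(v,0,t)=F(G(v),t)$, where $G$ is smooth and $G(\bar v)=\bar w$. Then near the points $(\bar v,0,t^i)$ we have
\[
\gamma(v,s,t)=F(G(v,s),\sigma_{v,s}(t)).
\]
Here $G(v,s)$ is smooth with $G(v,0)=G(v)$, and $\sigma_{v,s}$ is a smooth family of local diffeomorphisms that preserve the faces, with $\sigma_{v,0}={\rm id}$.
\end{lemma}

\proof
Put $\hat F(w,v,s,t):=F(w,t)+\gamma(v,s,t)-\gamma(v,0,t)$. By (\ref{eq:prep}) we can write $\partial_s\hat F=\sum b_i\delta_i\hat F+\sum c_j(w,v,s)F_j$. So $\hat F$ is constant along the vector field $\partial_s-\sum b_i\delta_i-\sum c_j\partial_{w_j}$. Follow its trajectory from $(G(v),v,s,t)$ to $s=0$, and call the end point $(G(v,s),v,0,\sigma_{v,s}(t))$. The first entry does not depend on $t$, because the $c_j$ do not.
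\QED

\begin{lemma}\label{lem:versal}
Suppose $g(\bar u,\cdot)+\bar c$ has finite type. Then on a neighborhood of $(\bar u,\bar c)$ we have
\[
\max_t\,(g(u,t)+c(t))=\theta(G(u,c)),
\]
where $\theta$ is convex and semi-algebraic, $G$ is smooth, and $D_cG$ is onto.

The neighborhood can be chosen with a further property. Let $(\hat u,\hat c)$ be any of its points for which $g(\hat u,\cdot)+\hat c$ has finite type, and let $g_s$ be a smooth family with $g_0=g+\hat c$. Then $\max_tg_s(u,t)=\theta(G_s(u))$ for $(u,s)$ near $(\hat u,0)$, where $G_s(u)$ is smooth in $(u,s)$ and $G_0=G(\cdot,\hat c)$.
\end{lemma}

\proof
Put $\gamma=g(\bar u,\cdot)+\bar c$, and take disjoint charts centered at its maximizers $t^i$. We may assume that $\gamma$ is a polynomial in each chart. Indeed, let $\gamma_1\in\mm^{k+2}$ be its Taylor remainder. By Nakayama's lemma, locally in $s\in[0,1]$ we can write $\gamma_1=\sum b_i\delta_i(\gamma-s\gamma_1)$ with smooth $b_i(s,t)$ vanishing at $t=0$. The flow of $\partial_s+\sum b_i\delta_i$ removes the remainder.

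On the disjoint union of the charts let $F_0:=\gamma$. Let $F_1,\dots,F_m$ be monomials, each on one chart and zero on the others, which form a basis of $\bigoplus_i{\cal A}_{t^i}(\gamma)$. Apply Lemma \ref{lem:extend} once for each coordinate of $(u,c)$. This gives, near the $t^i$,
\[
g(u,t)+c(t)=F(G(u,c),\sigma_{u,c}(t)),\qquad G(\bar u,\bar c)=0 .
\]
Differentiation shows that $D_cG(\bar u,\bar c)$ sends a polynomial to the coordinates of its class in $\bigoplus_i{\cal A}_{t^i}(\gamma)$. By interpolation it is onto.

Let $T_0$ be the union of small closed coordinate cubes about the $t^i$, intersected with the quadrants. Put $\theta(w):=\max_{t\in T_0}F(w,t)$. This function is convex and semi-algebraic. For $(u,c)$ near $(\bar u,\bar c)$, the set $\sigma_{u,c}^{-1}(T_0)$ is a neighborhood in $T$ of all maximizers of $g(u,\cdot)+c$. This proves the first assertion.

For the second, take $T_0$ and the neighborhood so small that each of the finitely many chart monomials of degree at most $D$ has a representation (\ref{eq:prep}) valid near $T_0$, for all $w$ that occur. Let $\hat w=G(\hat u,\hat c)$. The maximizers of $F(\hat w,\cdot)$ on $T_0$ correspond under $\sigma_{\hat u,\hat c}$ to those of $g(\hat u,\cdot)+\hat c$. By finite type, the monomials span the sum of the algebras at these points. Hence so do $F_1,\dots,F_m$. Now apply Lemma \ref{lem:extend} at these points to $g_s(u,\sigma_{u,\hat c}^{-1}(t))$. For $(u,s)$ near $(\hat u,0)$ both maxima are attained close to these points, so they agree.
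\QED

\noindent
{\em Proof of Theorem \ref{th:main}(i).}
Countably many neighborhoods from Lemma \ref{lem:versal} cover all $(u,c)$ for which $g(u,\cdot)+c$ has finite type. On one of them, the maximum function of the perturbed data (\ref{eq:pert}) is $\hat\theta\circ\hat G$, where
\[
\hat\theta(w,w_0):=\theta(w)+w_0,\qquad \hat G(u):=(G(u,c),\ b_1^\top x+c_1).
\]
The set $\Lambda$ of $\hat\theta$ is, up to an affine embedding, the product of that of $\theta$ with the $w_0$-axis. We stratify it accordingly. The last entry of every subgradient of $\hat\theta$ is $1$.

Regard $(\Xi_1,\Xi_2)$ as a function of the perturbation too, and consider its differential at a point of $\Xi_1^{-1}(\Lambda)$. The variables $c,c_1,\nu,b_0,b_1,B_2,c_2$ move all entries independently, except for the two entries $\alpha$. The tangent space of each stratum contains the vector that raises $w_0$ and the first entry $\alpha$ equally. The variable $\alpha$ then supplies the second one. So the total map is transversal to all products of strata and orbits. The parametric transversality theorem and Lemma \ref{lem:finite} give (\ref{eq:pert}) for almost all perturbations.

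Next let $K\subset\R^N$ be compact, and let $\calc_K$ be the set of data in general position at all points of $K$. We claim that the perturbed data just obtained are interior points of $\calc_K$, even for $C^\infty$ convergence over a compact neighborhood of $K$. Otherwise there are data converging to them which are not in general position at points $u_j\to\hat u\in K$. Pass to a rapidly convergent subsequence. Using bump functions of $s$ with disjoint supports, we can place it at $s=1/j$ in a smooth family of data which passes through the limit at $s=0$.

By Lemma \ref{lem:versal}, the representation $\hat\theta\circ\hat G$ extends smoothly to this family near $(\hat u,0)$. The transversality in Definition \ref{def:gp} persists nearby. This follows from Whitney's condition (a), since $\Lambda$ is closed, subgradients are locally bounded, and $\eta v$ is continuous in $v$ for each $\eta\in\lie$. We have reached a contradiction.

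Cutting off small perturbations (\ref{eq:pert}) outside a neighborhood of $K$ now shows that the interior of $\calc_K$ is dense in the Whitney topology. Finally, $\calc$ is the intersection of countably many $\calc_K$.
\QED

\section{Proof of Theorem \ref{th:local}}\label{sec:local}

The set $\{{\rm rank}\,B<\ell\}$ is closed and invariant. By (\ref{eq:H}) it therefore suffices to prove both assertions for the problem $(f,g',h)$. Its jet $j'$ is smooth and transversal to all orbits, because $\Phi'$ has defect at most $1/2$.

We begin with (ii). In each orbit fix a point $v$ and an affine subspace $S$ through $v$ complementary to $\lie v$. Let $\mathfrak p\subset\lie$ be a complement of $\{\eta~|~\eta v=0\}$. Then $(\eta,s)\mapsto\exp(\eta)s$ is a local diffeomorphism $\mathfrak p\times S\to E$. It yields a local retraction $\pi:E\to S$ that preserves orbits.

Suppose $j'(u)\in\calg v$. After composing $j'$ with an element of $\calg$ we may assume $j'(u)=v$. By transversality $\pi\circ j'$ is a submersion at $u$. So in suitable local coordinates
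\[
j'^{-1}(Z)=(Z\cap S)\times\R^{N-\dim S}
\]
for all invariant $Z$ at once. The set $\chi M$ contains at most $2\cdot6\cdot(\ell+1)$ orbits. This proves (ii).

For (i) let $B$ be injective at a point of $\overline{\SP'}$. Using a smooth local basis of $\R^n/{\rm im}\,B$, regard $a_0$ and $a_1$ as vectors in $\R^{n-\ell}$. Inside the manifold $\{h=0\}$ we have
\[
\overline{\SP'}=\{\alpha\le0,\ a_0=0\}\cup\{\alpha=0,\ 0\in[a_0,a_1]\},\qquad
\MF'=\{\alpha=0,\ a_1=0\}.
\]
By transversality, local equations of the orbit of the given point form part of a coordinate system of $\R^N$. There are four cases, according to the values at that point.

\smallskip\noindent
\underline{Case 1: $\alpha<0$.} The entries of $h$ and $a_0$ are coordinates, and $\overline{\SP'}$ is their zero set.

\smallskip\noindent
\underline{Case 2: $\alpha=0$, $a_1\ne0$.} Write $a_0=sa_1+w$ with $w\in a_1^\perp\cong\R^{n-\ell-1}$. Then
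\[
\overline{\SP'}=\{h=0,\ w=0,\ \alpha\le0,\ s\le0,\ \alpha s=0\}.
\]
Here $h,w,\alpha$ are coordinates, and so is $s$ if it vanishes at the point. We get a smooth manifold, or one with a single crease, which can be straightened.

\smallskip\noindent
\underline{Case 3: $\alpha=0$, $a_1=0$, $a_0\ne0$.} Write $a_1=sa_0+w$ with $w\in a_0^\perp$. Then $h,w,\alpha,s$ are coordinates, and $\overline{\SP'}=\{h=0,\ w=0,\ \alpha=0,\ s\le0\}$. Its boundary $s=0$ is $\MF'$.

\smallskip\noindent
\underline{Case 4: $\alpha=0$, $a_0=a_1=0$.} Now $h,\alpha,a_0,a_1$ are coordinates. Replace $(\alpha,a_1)$ by the topological coordinates $r:=\alpha+|a_0|$ and $a:=a_1-a_0$. Inside $\{h=0\}$, the set $\overline{\SP'}$ is the graph over $\{r\le|a|\}$ of
\[
a_0=-\min\big(\max(r,0),|a|\big)\,a/|a| .
\]
With the value $0$ at $a=0$, this function is continuous for all $(r,a)$. Subtracting it from $a_0$, and $|a|$ from $r$, makes the graph a half of a linear subspace. The boundary $r=|a|$ is $\MF'$.

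\smallskip
In each case the dimension is $p$, and in Cases 1 and 2 there are no points of $\MF'$ nearby.
\QED

\section{Final Remarks}

The map $P$ and its convex fibers exist for every compact index set. Nevertheless, the manifold property does not hold in that generality.

\begin{example}\label{ex:holes}
{\rm
Let $T$ be the square $[-1,1]^2$ with holes removed. The holes are the open axis-parallel squares of side $2^{-j-1}$ centered at $(i2^{-j},2^{-j})$, for $j\ge2$ and $|i|\le2^{j-1}$. Take $n=3$, $p=2$, $\ell=0$ and
\[
f=x_3-\tfrac{50}{101}(x_1^2+x_2^2)-x_1y_1^2-x_2y_2,\qquad
g=x_1t_1+x_2t_2-\tfrac12|t|^2-x_3 .
\]
We claim that, for all sufficiently $C^4$-close data, $\SP$ is not locally connected at some point where MFCQ holds.

We work in a small fixed neighborhood $U$ of $0\in\R^5$. There MFCQ holds, since $\partial_{x_3}g<0$. Let $\tau(u)$ be the unique maximizer of $g(u,\cdot)$ on the full square. Let $\SP_0$ be the stationary point set for the full square as index set. For the given data, $\SP_0$ is a graph over $y$ of nondegenerate stationary points, and on it $\tau=101(y_1^2,y_2)$ is a fold. So for close data $\tau(\SP_0\cap U)$ lies in a region $\{t_1\ge a(t_2)\}$ with $|a'|\le1/10$. Moreover, some $\bar u\in\SP_0$ near $0$ has $\tau(\bar u)=\bar t:=(a(0),0)$.

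The sets $\SP$ and $\SP_0$ agree on $\tau^{-1}(T)$. In particular $\bar u\in\SP$. For large $j$ let $S_j$ be the hole in row $j$ with $2\le2^j\bar t_1-i<3$. Its boundary lies in $T$ and outside the above region. Hence $\SP\cap U\cap\tau^{-1}(S_j)$ is open and closed in $\SP\cap U$, and it does not contain $\bar u$. It remains to find points $u_j\to\bar u$ in these sets.

For $t$ near $\bar t$, the system
\[
\nabla_xf+\mu\nabla_xg=0,\qquad g=0,\qquad \partial_{t_2}g=0,\qquad y_1=\bar y_1
\]
is regular in $(u,\mu)$. It has a smooth solution $u(t)$, with $\mu$ near $1$ and $u(\bar t)=\bar u$. The function $s(t):=\partial_{t_1}g(u(t),t)$ vanishes at $\bar t$. Its gradient is close to $(1/100,0)$, which is the value for the given data.

Let $t^j$ be the midpoint of the right side of $S_j$, and put $u_j:=u(t^j)$. Then $-2^{-j}/30<s(t^j)<0$, and concavity gives
\[
g(u_j,t)\le s(t^j)(t_1-t^j_1)-\tfrac14|t-t^j|^2 .
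\]
If $t\ne t^j$ and $g(u_j,t)\ge0$, then $t_1<t_1^j$ and $|t-t^j|<2^{-j-2}$, so $t\in S_j$. Thus $u_j$ is feasible and stationary, and $\tau(u_j)\in S_j$. This proves the claim.
}
\end{example}

\begin{remark}[Moving index sets]
{\rm
Suppose the index set depends on $(x,y)$, is locally uniformly bounded, and is given by finitely many smooth constraints whose active $t$-gradients are always independent. By Ehresmann's theorem with corners, a smooth change of the index variable makes it constant, and our theorems apply to the transformed problem. Index sets that degenerate, as allowed in \cite{JS97}, are not covered.
}
\end{remark}

\end{document}
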